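\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bfbeta}{\bm{\beta}}
\newcommand{\grid}{\mathcal{G}_T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{An Elementary Gaussian Approximation for the Multiscale Comparison of Trend Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The multiscale test of Khismatullina and Vogt (2022) for the equality of time trends rests on a Gaussian approximation theorem. Its proof invokes the Koml\'os--Major--Tusn\'ady (KMT) approximation for dependent processes. We prove the theorem, under the same conditions, without any result of KMT type and without a high-dimensional central limit theorem. The errors are coupled with Gaussian variables separately on short blocks of a single length. The resulting discrepancies need no correction, because the test statistic divides a sum over a window by the square root of the window length. The main tools are Skorokhod's embedding and the Fuk--Nagaev inequality, both for independent variables only.
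\end{abstract}

\section{Introduction}\label{sec:intro}

To find out where several time trends differ, one can compare them on many time intervals at once. This calls for critical values for the maximum of a large number of local statistics. \citet{KV22}, henceforth KV, study the problem for $n$ time series of the form
\begin{equation}\label{eq:model}
Y_{it} = m_i\Big(\frac tT\Big) + \bfbeta_i^\top \X_{it} + \alpha_i + \eps_{it}, \qquad 1\le t\le T,
\end{equation}
with unknown trends $m_i$. Their main result, Theorem 4.1, allows the critical values to be computed from independent Gaussian errors. In this paper, we give a simpler proof of it.

The theorem is delicate because the errors are dependent and have only $q>4$ moments, while the time windows may be almost as short as $T^{2/q}$. Following \citet{KV20}, KV overcome this by quoting the KMT approximation of \citet{BLW14}. For an error process with long-run variance $\sigma^2$, it supplies independent standard normal variables $Z_t$ with
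\begin{equation}\label{eq:KMT}
\max_{t\le T}\Big|\sum_{s\le t}(\eps_s-\sigma Z_s)\Big| = o_p(T^{1/q}).
\end{equation}
Most of the difficulty lies in this citation. The proof of \eqref{eq:KMT} conditions on the innovations at block boundaries and then applies Sakhanenko's extension of the KMT theorem. \citet{CDM17} adapt the method to other dependence coefficients. \citet{LW26} obtain \eqref{eq:KMT} under much weaker dependence conditions, using a coupling of G\"otze and Zaitsev and a recursion over block lengths. Gaussian approximations for maxima of time series \citep{ZW17,JPW26} suggest another route, but they are substantial theorems themselves and concern stationary summands, which kernel-weighted errors are not. Embedding arguments are far easier, but they do not bring the error in \eqref{eq:KMT} below $T^{1/4}$.

Our starting point is that the test asks for less than \eqref{eq:KMT}. If all windows contain at least $L$ observations, it is enough to have
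\begin{equation}\label{eq:goal}
\max_{J}\frac{|\sum_{t\in J}(\eps_t-\sigma Z_t)|}{\sqrt{|J|+L}} = o_p\Big(\frac1{\sqrt{\log T}}\Big),
\end{equation}
where $J$ runs over all intervals. To achieve this, we cut the sample into short blocks and use Skorokhod's embedding afresh in each of them. The error in a block sum is then a small fraction of its standard deviation. These errors are centred and essentially independent, so over $J$ they add up to a small multiple of $\sqrt{|J|}$. Such a bound is useless for \eqref{eq:KMT}, but it is what \eqref{eq:goal} requires. The same norm also takes care of the estimated parameters.

To our knowledge, this route to the theorem is new. Its ingredients are not. The overall scheme of coupling, summation by parts and anti-concentration is that of KV. Blocking combined with embedding is classical \citep{PS75}, and separate couplings of block sums appear in \citet{CR75} and \citet{MS23}. We split a process into finitely dependent layers as in \citet{LXW13}; truncated layers are also used by \citet{LW26}. The norm in \eqref{eq:goal} is a discrete H\"older norm; see \citet{KM25} for such norms in multiscale testing. Finally, the short proof of the anti-concentration inequality of \citet{Nazarov03}, which we include for completeness, is due to \citet{CK26}.

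Sections \ref{sec:model} and \ref{sec:test} recall the model and the test, and Section \ref{sec:theo} states the theorem. The Appendix contains the complete proof, which uses none of the lemmas of KV.

\section{The model framework}\label{sec:model}

\subsection{Notation}

We write $\|V\|_p=(\ex|V|^p)^{1/p}$, $\Delta x_t=x_t-x_{t-1}$ and $\bar x=T^{-1}\sum_{t=1}^Tx_t$. An interval is a nonempty set of consecutive integers. For $x\in\reals^N$ and $L>0$, the \emph{scan norm} of $x$ is
\[ [x]_L=\max_{J}\frac{|\sum_{t\in J}x_t|}{\sqrt{|J|+L}}, \]
with the maximum over all intervals $J\subseteq\{1,\ldots,N\}$.

Let $\eta_t$, $t\in\mathbb Z$, be i.i.d.\ random vectors and $\mathcal F_t=(\ldots,\eta_{t-1},\eta_t)$. Let $\mathcal F_t'$ be $\mathcal F_t$ with $\eta_0$ replaced by an independent copy. The physical dependence measure \citep{Wu05} of the process $g(\mathcal F_t)$ is $\delta_p(g,k)=\|g(\mathcal F_k)-g(\mathcal F_k')\|_p$.

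\subsection{Model}

The data $(Y_{it},\X_{it})$, $1\le i\le n$, $1\le t\le T$, obey \eqref{eq:model}. The number $n$ of series and the dimension $d$ of $\X_{it}$ are fixed, and $T\to\infty$. The intercepts $\alpha_i$ are arbitrary, as is the dependence of the covariates across $i$. The long-run variance of the $i$-th error process is $\sigma_i^2=\sum_{\ell\in\mathbb Z}\mathrm{Cov}(\eps_{i0},\eps_{i\ell})$.

\subsection{Assumptions}

We work under the conditions of KV and keep their numbering.
\begin{enumerate}[label=(C\arabic*),leftmargin=1.3cm]
\item $\eps_{it}=g_i(\ldots,\eta_{it-1},\eta_{it})$ with innovations $\eta_{it}$ that are i.i.d.\ in $t$. Moreover, $\ex\eps_{it}=0$ and $\|\eps_{it}\|_q<\infty$ for some $q>4$.
\item The $n$ error processes are independent.
\item $\sum_{k\ge t}\delta_q(g_i,k)$ is finite and $O(t^{-\gamma}(\log t)^{-A})$, where $A>\frac23(1/q+1+\gamma)$ and $\gamma=\{q^2-4+(q-2)\sqrt{q^2+20q+4}\}/(8q)$.
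\item $X_{it,j}=h_{ij}(\ldots,\xi_{it-1,j},\xi_{it,j})$ with innovations $\xi_{it,j}$ that are i.i.d.\ in $t$. Moreover, $\ex X_{it,j}=0$ and $\|X_{it,j}\|_{q'}<\infty$ for some $q'>\max\{4,\theta q\}$, with $\theta$ from (C10).
\item $\ex[\Delta\X_{it}\Delta\X_{it}^\top]$ is invertible.
\item $\sum_{k\ge t}\delta_{q'}(h_{ij},k)$ is finite and $O(t^{-\alpha})$ for some $\alpha>1/2-1/q'$.
\item $\ex[\Delta\X_{it}\Delta\eps_{it}]=0$.
\item Each $m_i$ is Lipschitz on $[0,1]$ and integrates to zero.
\end{enumerate}

\begin{remark}\label{rem:conventions}
We share two conventions that are implicit in KV. First, $\sigma_i^2>0$. Second, the innovations of one series are jointly i.i.d.\ in $t$; we need this only for the pairs $(\eta_{it},\xi_{it,j})$ and $(\xi_{it,j},\xi_{it,l})$. KV use the second convention in their Lemma A.4, and it cannot simply be dropped. For example, take i.i.d.\ standard normal errors, $m_i=0$, $\widehat\sigma_i=1$ and $X_{it}=S\eps_{it}$ with an independent random sign $S$. Then the statistic $\widehat\Phi_{n,T}$ defined below is constant, and Theorem \ref{theo} fails.
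\end{remark}

\section{The multiscale test}\label{sec:test}

\subsection{Preliminary steps}

The slopes are estimated from first differences by
\[ \widehat\bfbeta_i=\Big(\sum_{t=2}^T\Delta\X_{it}\Delta\X_{it}^\top\Big)^{-1}\sum_{t=2}^T\Delta\X_{it}\Delta Y_{it}. \]
Removing the covariates and the intercept gives $\widehat Y_{it}=Y_{it}-\bar Y_i-\widehat\bfbeta_i^\top(\X_{it}-\bar\X_i)$. We let $\widehat\sigma_i^2$ be an estimator of $\sigma_i^2$.

\subsection{Construction of the test statistics}

For a location $u$ and a scale $h$, put $v_t=(t/T-u)/h$. The local linear weights are
\[ w_t(u,h)=\frac{\Lambda_t}{(\sum_{s=1}^T\Lambda_s^2)^{1/2}},\qquad \Lambda_t=K(v_t)(S_2-v_tS_1),\qquad S_\ell=\frac1{Th}\sum_{t=1}^TK(v_t)v_t^\ell. \]
The points $(u,h)$ range over a nonempty set $\grid$. Each of them satisfies $Tu,Th\in\{1,\ldots,T\}$, $[u-h,u+h]\subseteq[0,1]$ and $h_{\min}\le h\le h_{\max}$. The remaining conditions are as follows.
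\begin{enumerate}[label=(C\arabic*),leftmargin=1.3cm,start=9]
\item $K$ is a symmetric probability density with support $[-1,1]$ and is Lipschitz on $\reals$.
\item $|\grid|=O(T^\theta)$ for some fixed $\theta>0$.
\item $Th_{\min}/(T^{2/q}\log T)\to\infty$ and $h_{\max}\to0$.
\end{enumerate}
With the correction $\lambda(h)=\sqrt{2\log\{1/(2h)\}}$ of \citet{DS01}, the statistic for testing $H_0:m_1=\ldots=m_n$ is
\[ \widehat\Psi_{n,T}=\max_{i<j}\max_{(u,h)\in\grid}\bigg\{\frac{|\sum_tw_t(u,h)(\widehat Y_{it}-\widehat Y_{jt})|}{(\widehat\sigma_i^2+\widehat\sigma_j^2)^{1/2}}-\lambda(h)\bigg\}. \]

\subsection{The test procedure}

For $x\in\reals^T$, let $W_{u,h}(x)=\sum_{t=1}^Tw_t(u,h)(x_t-\bar x)$. Given independent standard normal vectors $Z_1,\ldots,Z_n$ in $\reals^T$, define
\[ \Phi_{n,T}=\max_{i<j}\max_{(u,h)\in\grid}\bigg\{\frac{|W_{u,h}(\sigma_iZ_i-\sigma_jZ_j)|}{(\sigma_i^2+\sigma_j^2)^{1/2}}-\lambda(h)\bigg\}. \]
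KV assume that the $\sigma_i^2$ are equal, so that the law of $\Phi_{n,T}$ can be simulated. The test rejects $H_0$ if $\widehat\Psi_{n,T}$ exceeds the $(1-\alpha)$-quantile of this law.

\section{Theoretical properties of the multiscale test}\label{sec:theo}

Let $\widehat\eps_i\in\reals^T$ have the entries $\widehat\eps_{it}=\eps_{it}+(\bfbeta_i-\widehat\bfbeta_i)^\top\X_{it}$, and set
\[ \widehat\Phi_{n,T}=\max_{i<j}\max_{(u,h)\in\grid}\bigg\{\frac{|W_{u,h}(\widehat\eps_i-\widehat\eps_j)|}{(\widehat\sigma_i^2+\widehat\sigma_j^2)^{1/2}}-\lambda(h)\bigg\}. \]
This is the auxiliary statistic (4.1) of KV. It equals $\widehat\Psi_{n,T}$ under $H_0$. The following is their Theorem 4.1, except that the $\sigma_i^2$ need not be equal.

\begin{theorem}\label{theo}
Assume (C1)--(C11), and suppose that $\widehat\sigma_i^2=\sigma_i^2+o_p(\rho_T)$ for each $i$, where $\rho_T=o(1/\log T)$. Then
\[ \sup_{x\in\reals}\big|\pr(\widehat\Phi_{n,T}\le x)-\pr(\Phi_{n,T}\le x)\big|=o(1). \]
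\end{theorem}

For large $T$, the law of $\Phi_{n,T}$ is continuous by \eqref{eq:anticon} below. The theorem therefore shows that the test has asymptotic size $\alpha$.

\begin{remark}
Besides the KMT approximation, our proof dispenses with two further inputs of KV. One is the Nagaev inequality for dependent variables of \citet{WW16}. The other is their working assumption that $\widehat\sigma_i^2$ keeps its rate when it is recomputed with the true $\bfbeta_i$.
\end{remark}

\begin{remark}
The proof needs less than is assumed. In (C3), any $\gamma>1$ will do, with no logarithmic factor. In (C4) and (C6), fourth moments and $\sum_k\delta_4(h_{ij},k)<\infty$ suffice. Condition (C10) is not used, since $|\grid|\le T^2$ in any case. Quoting \citet{LW26} would weaken (C3) further, but would bring back a KMT theorem.
\end{remark}

\appendix
\section{Appendix}

Throughout, $T\ge2$. The positive constants $C$ and $c$ may change from line to line and never depend on $T$ or $L$.

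\subsection*{Auxiliary results}

Apart from basic martingale theory, we quote three classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.3cm]
\item \emph{Fuk--Nagaev inequality.} Let $p>2$, and let $\zeta_1,\ldots,\zeta_N$ be independent and centred. For $y>0$,
\[ \pr\Big(\max_{l\le N}\Big|\sum_{t\le l}\zeta_t\Big|\ge y\Big)\le \frac{C\sum_t\ex|\zeta_t|^p}{y^p}+C\exp\Big(-\frac{cy^2}{\sum_t\ex\zeta_t^2}\Big), \]
where $C$ and $c$ depend only on $p$. See \citet{FN71} and \citet[Corollary 1.8]{Nag79}. The maximum is inserted by Etemadi's inequality \citep[Theorem 22.5]{Bil95}.
\item \emph{Skorokhod embedding.} Let $U_1,\ldots,U_N$ be i.i.d.\ and centred with $\ex U_1^4<\infty$. There are a standard Brownian motion $\mathbb B$ and a stopping time $\tau$ such that $\mathbb B(\tau)$ has the law of $U_1+\ldots+U_N$, $\ex\tau=N\ex U_1^2$ and $\mathrm{Var}(\tau)\le4N\ex U_1^4$ \citep[Theorem 37.7]{Bil95}.
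\item \emph{Transfer.} Let $(V',Z')$ be a pair of random vectors, let $V$ have the law of $V'$, and let $\omega$ be uniform on $[0,1]$ and independent of $V$. Then $(V,f(V,\omega))$ has the law of $(V',Z')$ for some measurable $f$ \citep[Theorem 6.10 and Lemma 3.22]{Kal02}.
\end{enumerate}

The first lemma is standard; compare \citet{Wu07} and \citet{LXW13}. For a process $\zeta_t=g(\mathcal F_t)$ and $k\ge0$, define the $k$-th \emph{layer} by
\[ D_{t,k}=\ex[\zeta_t\mid\eta_{t-k},\ldots,\eta_t]-\ex[\zeta_t\mid\eta_{t-k+1},\ldots,\eta_t], \]
where the last term means $\ex\zeta_t$ if $k=0$.

\begin{lemma}\label{lem:layers}
Let $\|\zeta_t\|_p<\infty$ with $p\ge2$. Then $\zeta_t-\ex\zeta_t=\sum_{k\ge0}D_{t,k}$ in $\mathcal L^p$ and $\|D_{t,k}\|_p\le\delta_p(g,k)$. For fixed $k$, the $D_{t,k}$ are orthogonal. Moreover, with $J$ running over the intervals in $\{1,\ldots,T\}$,
\begin{equation}\label{eq:doob}
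\Big\|\max_J\Big|\sum_{t\in J}(\zeta_t-\ex\zeta_t)\Big|\Big\|_2\le4\sqrt T\sum_{k\ge0}\delta_2(g,k).
\end{equation}
\end{lemma}

\begin{proof}
The series converges by the martingale convergence theorem. The norm bound follows from stationarity and $D_{k,k}=\ex[g(\mathcal F_k)-g(\mathcal F_k')\mid\eta_0,\ldots,\eta_k]$. The variable $D_{t,k}$ is a function of $\{\eta_s:s\ge t-k\}$ and has mean zero given $\{\eta_s:s>t-k\}$. Each layer thus consists of martingale differences in reversed time, and Doob's inequality gives $\|\max_{l\le T}|\sum_{t=l}^TD_{t,k}|\|_2\le2\sqrt T\delta_2(g,k)$. A sum over $J$ is a difference of two such sums. Summing over $k$ yields \eqref{eq:doob}.
\end{proof}

\begin{lemma}\label{lem:scan}
Let $p>2$ and $N\le T$. Let $\zeta_1,\ldots,\zeta_N$ be centred with $\|\zeta_t\|_2\le a_2$ and $\|\zeta_t\|_p\le a_p$. Suppose that the variables within each residue class of $t$ modulo $\nu$ are independent. Then, with $C$ depending only on $p$,
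\[ \ex[\zeta]_L\le C\nu\big(a_2\sqrt{\log T}+a_pT^{1/p}L^{-1/2}\big)\qquad\text{for all }L>0. \]
\end{lemma}

\begin{proof}
Write $\zeta$ as a sum of $\nu$ vectors, each supported on one residue class. By the triangle inequality, we may then assume $\nu=1$. Put $\zeta_t=0$ for $t>N$.

Given an interval $J$, let $\ell$ be the power of two with $|J|+L\le\ell<2(|J|+L)$. Then $J$ meets at most two of the intervals $I=\{b\ell+1,\ldots,(b+1)\ell\}$, $b\ge0$. Hence $|\sum_{t\in J}\zeta_t|\le3\max_IS_I^*$, where $S_I^*$ is the largest absolute sum over an initial segment of $I$. It follows that $[\zeta]_L\le5\max_\ell\max_IS_I^*/\sqrt\ell$. At most $N$ values of $\ell$ occur, all of them powers of two above $L$, and for each of them at most $N$ intervals $I$ matter. By (F1) and a union bound,
\begin{align*}
\pr([\zeta]_L>5y)&\le C\sum_\ell\Big\{\frac{Na_p^p}{y^p\ell^{p/2}}+Ne^{-cy^2/a_2^2}\Big\}\le\frac{CTa_p^p}{y^pL^{p/2}}+CT^2e^{-cy^2/a_2^2}.
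\end{align*}
Let $y_0$ be a sufficiently large multiple of $a_2\sqrt{\log T}+a_pT^{1/p}L^{-1/2}$. The integral of the right-hand side over $y\ge y_0$ is at most $Cy_0$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $L=Th_{\min}$. For large $T$, all $(u,h)\in\grid$ and all $x\in\reals^T$, we have $|W_{u,h}(x)|\le C[x]_L$. If $Z$ is standard normal in $\reals^T$, then $1/2\le\mathrm{Var}(W_{u,h}(Z))\le1$.
\end{lemma}

\begin{proof}
Put $s=Th\ge L$ and $I=\{Tu-s+1,\ldots,Tu+s\}\subseteq\{1,\ldots,T\}$. Since $K$ is symmetric and $K(\pm1)=0$, we have $S_1=0$. Since $s\ge L\to\infty$, Riemann approximation gives $S_2>0$ and $\sum_tK(v_t)^2\ge cs$. Therefore $w_t=K(v_t)/\{\sum_lK(v_l)^2\}^{1/2}$. These weights vanish outside $I$ and at its last point, and $|w_{t+1}-w_t|\le Cs^{-3/2}$. The partial sums of $x$ within $I$ are bounded by $\sqrt{3s}\,[x]_L$, so summation by parts yields
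\[ \Big|\sum_tw_tx_t\Big|\le2s\cdot Cs^{-3/2}\cdot\sqrt{3s}\,[x]_L\le C[x]_L. \]
Next, $(\sum_tw_t)^2\le2s\le2Th_{\max}$ by the Cauchy--Schwarz inequality, and $|\bar x|\le\sqrt{2/T}\,[x]_L$. This gives the first claim. The variance equals $1-T^{-1}(\sum_tw_t)^2\in[1-2h_{\max},1]$, which gives the second.
\end{proof}

The next lemma is a version of Nazarov's inequality. Its proof is that of \citet[Theorem 1]{CK26}.

\begin{lemma}\label{lem:anticon}
Let $G$ be a standard normal vector, and let $b_1,\ldots,b_N$ be vectors with $1/2\le b_k^\top b_k\le1$. Let $M=\max_k(b_k^\top G-\lambda_k)$ with real $\lambda_k$, and let $\Gamma=\ex\max_k|b_k^\top G|$. Then $\pr(|M-x|\le\delta)\le4\pi\delta\Gamma$ for all $x\in\reals$ and $\delta>0$.
\end{lemma}

\begin{proof}
Discard repeated pairs $(b_k,\lambda_k)$, so that the maximising index $k^*$ is almost surely unique. For $a>0$, set
\[ F(z)=\frac1a\log\sum_ke^{a(b_k^\top z-\lambda_k)},\qquad\psi(v)=\frac12+\frac1\pi\arctan\frac{v-x}\delta. \]
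The function $F$ is convex with bounded first and second derivatives, and $\nabla F$ is a convex combination of the $b_k$. As $0\le\psi\le1$, Gaussian integration by parts gives
\[ \ex\big[\psi'(F(G))|\nabla F(G)|^2\big]=\ex\big[\psi(F(G))\{G^\top\nabla F(G)-\mathrm{tr}\,\nabla^2F(G)\}\big]\le\Gamma. \]
As $a\to\infty$, $F(G)\to M$ and $\nabla F(G)\to b_{k^*}$ almost surely. Thus $\ex\psi'(M)\le2\Gamma$ by Fatou's lemma. Finally, $\psi'\ge1/(2\pi\delta)$ on $[x-\delta,x+\delta]$.
\end{proof}

\subsection*{Proof of Theorem \ref{theo}}

The proof has three steps. The details of the first are given at the end.

\subsubsection*{Step 1}

We couple the errors with Gaussian variables in the scan norm.

\begin{prop}\label{prop:coupling}
Let $\eps_t=g(\mathcal F_t)$ satisfy (C1) and (C3), with long-run variance $\sigma^2>0$. For each $T$, the vector $\eps=(\eps_1,\ldots,\eps_T)$ can be coupled with a standard normal vector $Z$ in $\reals^T$ such that
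\[ \ex[\eps-\sigma Z]_L\le C\big(T^{-c}+T^{1/q}L^{-1/2}\big)\qquad\text{for all }L>0. \]
\end{prop}

By (F3), we can realise this coupling for the $i$-th series with $Z_i$ a function of $\eps_i=(\eps_{i1},\ldots,\eps_{iT})$ and a uniform variable $\omega_i$. We take the $\omega_i$ independent of each other and of the data. By (C2), the vectors $Z_1,\ldots,Z_n$ are then independent, so we may use them to define $\Phi_{n,T}$. With $L=Th_{\min}$, condition (C11) gives
\begin{equation}\label{eq:step1}
[\eps_i-\sigma_iZ_i]_L=o_p(1/\sqrt{\log T}).
\end{equation}

\subsubsection*{Step 2}

We next show that \eqref{eq:step1} remains true for $\widehat\eps_i$. By \eqref{eq:model},
\[ \widehat\bfbeta_i-\bfbeta_i=\Big(\frac1T\sum_{t=2}^T\Delta\X_{it}\Delta\X_{it}^\top\Big)^{-1}\frac1T\sum_{t=2}^T\Delta\X_{it}\Big\{\Delta\eps_{it}+m_i\Big(\frac tT\Big)-m_i\Big(\frac{t-1}T\Big)\Big\}. \]
The entries of $\Delta\X_{it}$ and $\Delta\eps_{it}$ have finite fourth moments and summable dependence measures $\delta_4$. By Remark \ref{rem:conventions}, the product of two such processes $f$ and $g$ is again a function of i.i.d.\ innovations, and H\"older's inequality gives
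\[ \delta_2(fg,k)\le\|f\|_4\,\delta_4(g,k)+\|g\|_4\,\delta_4(f,k). \]
By \eqref{eq:doob}, the averages of $\Delta\X_{it}\Delta\X_{it}^\top$ and $\Delta\X_{it}\Delta\eps_{it}$ are thus within $O_p(T^{-1/2})$ of their means. The term with $m_i$ is $O_p(T^{-1})$ by (C8). With (C5) and (C7), we obtain $\widehat\bfbeta_i-\bfbeta_i=O_p(T^{-1/2})$.

Again by \eqref{eq:doob}, each covariate series has scan norm $O_p(\sqrt{T/L})$. Therefore $[\widehat\eps_i-\eps_i]_L=O_p(L^{-1/2})$. Together with \eqref{eq:step1} and Lemma \ref{lem:weights}, this yields
\begin{equation}\label{eq:step2}
\max_{i}\max_{(u,h)\in\grid}|W_{u,h}(\widehat\eps_i-\sigma_iZ_i)|=o_p(1/\sqrt{\log T}).
\end{equation}

\subsubsection*{Step 3}

The variables $\pm W_{u,h}(\sigma_iZ_i-\sigma_jZ_j)/(\sigma_i^2+\sigma_j^2)^{1/2}$ are at most $n^2T^2$ linear forms in the $Z_{it}$. Their variances lie in $[1/2,1]$ by Lemma \ref{lem:weights}. The usual bound for Gaussian maxima shows that their expected maximum is at most $C\sqrt{\log T}$. Hence, by Lemma \ref{lem:anticon},
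\begin{equation}\label{eq:anticon}
\sup_x\pr(|\Phi_{n,T}-x|\le\delta)\le C\delta\sqrt{\log T}\qquad\text{for all }\delta>0.
\end{equation}
The same bound, combined with \eqref{eq:step2} and the assumption on $\widehat\sigma_i^2$, gives
\begin{align*}
|\widehat\Phi_{n,T}-\Phi_{n,T}|&\le\max_{i<j}\max_{(u,h)}\bigg|\frac{W_{u,h}(\widehat\eps_i-\widehat\eps_j)}{(\widehat\sigma_i^2+\widehat\sigma_j^2)^{1/2}}-\frac{W_{u,h}(\sigma_iZ_i-\sigma_jZ_j)}{(\sigma_i^2+\sigma_j^2)^{1/2}}\bigg|\\
&=o_p(1/\sqrt{\log T})+o_p(\rho_T)\,O_p(\sqrt{\log T})=o_p(1/\sqrt{\log T}).
\end{align*}
Now fix $a>0$ and put $\delta=a/\sqrt{\log T}$. Uniformly in $x$,
\begin{align*}
\big|\pr(\widehat\Phi_{n,T}\le x)-\pr(\Phi_{n,T}\le x)\big|&\le\pr(|\widehat\Phi_{n,T}-\Phi_{n,T}|>\delta)+\pr(|\Phi_{n,T}-x|\le\delta)\\
&\le o(1)+Ca.
\end{align*}
As $a$ is arbitrary, the theorem follows.\qed

\subsubsection*{Details on Step 1}

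\begin{proof}[Proof of Proposition \ref{prop:coupling}]
Let $D_{t,k}$ be the layers of $\eps_t$ and write $\delta_k=\delta_q(g,k)$. Since $q>4$, the exponent in (C3) satisfies $\gamma>\{q^2-4+10(q-2)\}/(8q)>1$. With $\kappa=\min\{\gamma-1,1/4\}$, summation by parts gives
\begin{equation}\label{eq:tail}
\sum_{k\ge0}(k+1)\delta_k<\infty\qquad\text{and}\qquad\sum_{k\ge r}(k+1)\delta_k\le Cr^{-\kappa}\quad\text{for }r\ge1.
\end{equation}
We choose $r=\lfloor T^{1/(10q)}\rfloor$ and $B=r^4$. The $b$-th \emph{block} is $\{(b-1)B+1,\ldots,bB\}$.

\medskip\noindent\emph{(a) Reduction to bounded variables with finite memory.} For $k<r$, let $R_{t,k}$ be $D_{t,k}1(|D_{t,k}|>r\delta_k)$ minus its mean. For $k\ge r$, let $R_{t,k}=D_{t,k}$. Put
\[ R_t=\sum_{k\ge0}R_{t,k},\qquad y_t=\eps_t-R_t. \]
Then $y_t$ is a centred function of $\eta_{t-r+1},\ldots,\eta_t$, and $|y_t|\le2r\sum_k\delta_k\le Cr$.

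We have $\|R_{t,k}\|_q\le2\delta_k$ for all $k$. For $k<r$, the bound $\ex D_{t,k}^4\le\delta_k^4$ also gives $\|R_{t,k}\|_2\le\delta_k/r$. Hence $\sum_k(k+1)\|R_{t,k}\|_2\le Cr^{-\kappa}$ by \eqref{eq:tail}. For fixed $k$, the $R_{t,k}$ are independent within each residue class of $t$ modulo $k+1$. So $\|\sum_{t\le B}R_{t,k}\|_2\le(k+1)\sqrt B\,\|R_{1,k}\|_2$, and Lemma \ref{lem:scan} applies with $\nu=k+1$ and $p=q$. Summing over $k$, we get
\begin{equation}\label{eq:R}
\Big\|\sum_{t\le B}R_t\Big\|_2\le C\sqrt B\,r^{-\kappa},\qquad\ex[R]_L\le C\big(r^{-\kappa}\sqrt{\log T}+T^{1/q}L^{-1/2}\big).
\end{equation}

\medskip\noindent\emph{(b) Coupling of one block.} Cut the positive integers into cells of length $r$. Let $U_l$ be the conditional expectation of the sum of the $\eps_t$ in the $l$-th cell, given the innovations in that cell. The $U_l$ are i.i.d.\ and centred, and $\|U_l\|_4\le Cr$. If $t$ is the $a$-th point of its cell, then $\eps_t$ contributes $\sum_{k<a}D_{t,k}$ to $U_l$. The $k$-th layer is therefore omitted at no more than $k$ points of each cell. By orthogonality within layers,
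\begin{equation}\label{eq:cells}
\Big\|\sum_{t\le Nr}\eps_t-\sum_{l\le N}U_l\Big\|_2\le\sum_{k\ge0}\sqrt{Nk}\,\delta_k\le C\sqrt N\qquad\text{for all }N\ge1.
\end{equation}
Divide by $\sqrt N$ and let $N\to\infty$. Since $\mathrm{Var}(\eps_1+\ldots+\eps_t)/t\to\sigma^2$, we find $|\,\|U_1\|_2-\sigma\sqrt r\,|\le C$, and thus $|\ex U_1^2-\sigma^2r|\le C\sqrt r$.

Now take $N=r^3$, so that $V=U_1+\ldots+U_N$ is a function of the innovations in the first block. With $\mathbb B$ and $\tau$ from (F2), It\^o's isometry gives
\[ \ex\{\mathbb B(\tau)-\mathbb B(\sigma^2B)\}^2=\ex|\tau-\sigma^2B|\le2\sqrt{N\ex U_1^4}+N|\ex U_1^2-\sigma^2r|\le Cr^{7/2}. \]
The variables $Z_t'=\{\mathbb B(\sigma^2t)-\mathbb B(\sigma^2(t-1))\}/\sigma$, $t\le B$, are i.i.d.\ standard normal. By (F3), we can construct $Z_1,\ldots,Z_B$ from $V$ and an independent uniform variable so that $(V,Z_1,\ldots,Z_B)$ has the law of $(\mathbb B(\tau),Z_1',\ldots,Z_B')$. In view of \eqref{eq:cells},
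\begin{equation}\label{eq:block}
\Big\|\sum_{t\le B}(\eps_t-\sigma Z_t)\Big\|_2\le Cr^{3/2}+Cr^{7/4}\le C\sqrt B\,r^{-1/4}.
\end{equation}
Repeat this construction in every block, using uniform variables that are independent of each other and of all innovations. Different blocks then use independent inputs, so the whole sequence $Z_1,Z_2,\ldots$ is i.i.d.\ standard normal.

\medskip\noindent\emph{(c) Adding up the block errors.} For $1\le b\le T/B$, let $Q_b$ be $B^{-1/2}$ times the sum of $y_t-\sigma Z_t$ over the $b$-th block. The $Q_b$ are centred. By \eqref{eq:R}, \eqref{eq:block} and stationarity, $\|Q_b\|_2\le Cr^{-\kappa}$. Since $\|y_t-\sigma Z_t\|_{2q}\le Cr$, we also have $\|Q_b\|_{2q}\le Cr^3$. Moreover, $Q_b$ depends only on the $b$-th uniform variable and on the innovations in blocks $b-1$ and $b$. The $Q_b$ with even $b$ are thus independent, and so are those with odd $b$.

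An interval $J$ consists of at most $|J|/B$ consecutive full blocks and at most $2B$ further points. Consequently,
\[ [y-\sigma Z]_L\le[Q]_{L/B}+2BL^{-1/2}\max_{t\le T}|y_t-\sigma Z_t|. \]
We bound the first term by Lemma \ref{lem:scan} with $\nu=2$ and $p=2q$. For the second, we use $\ex\max_{t\le T}|y_t-\sigma Z_t|\le CrT^{1/(2q)}$. As $B=r^4$, the result is
\[ \ex[y-\sigma Z]_L\le C\big(r^{-\kappa}\sqrt{\log T}+r^5T^{1/(2q)}L^{-1/2}\big). \]
Our choice of $r$ ensures that $r^5\le T^{1/(2q)}$ and $r^{-\kappa}\sqrt{\log T}\le CT^{-c}$. Adding the bound on $\ex[R]_L$ from \eqref{eq:R} completes the proof.
\end{proof}

\end{document}
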